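# Structure and exact separation of bounded-defect inequalities for the network matrix polytope

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network matrix; Signed graph; Facets of polyhedra; Branchwidth; Separation

## Abstract

We study the convex hull of the row sets of the reflected network submatrices of a $\{-1,0,+1\}$-matrix with $n$ rows. The defect of an inequality $a^Ty\le b$ with non-negative integer data is $\sum_i a_i-b$. The negative cycle inequalities, whose facets and exact separation were treated by Figueiredo, Labbé and de Souza, form the case of defect one. We deal with every defect. We prove that the support of a nontrivial facet of defect $d$ has branchwidth at most $2d$ in the associated signed graph, and that this bound is attained for every $d\ge1$. We also derive every nontrivial facet from a rank facet of a stable set polytope. For each fixed $k$, we separate the class of all valid inequalities of defect at most $k$ exactly, with $O(n^{3k}\log n)$ arithmetic operations. The relaxation defined by this class has an extended formulation with $O(n^{3k})$ inequalities.

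## 1. Introduction

A linear program can often be solved faster when many of its constraints are flow conservation constraints. Call a $\{-1,0,+1\}$-matrix a *network matrix* if no column has two equal non-zero entries. Call it a *reflected network matrix* if it becomes a network matrix after some rows are multiplied by $-1$. The problem of detecting a maximum embedded reflected network (DMERN) asks for a largest set of rows of a given $\{-1,0,+1\}$-matrix that forms a reflected network matrix.

The problem is NP-hard [2], and it amounts to finding a largest balanced induced subgraph of a signed graph [12]. The associated polytope was introduced by Barahona and Mahjoub [1]. Figueiredo, Labbé and de Souza [9] based a branch-and-cut algorithm on it, which was later improved in [8]. They determined when a negative cycle inequality defines a facet [9, Theorem 4.7] and gave an exact separation routine for these inequalities. They also transferred certain facets from the stable set polytope [9, Theorem 4.4] and studied several clique inequalities. For graphs with only negative edges, Fouilhoux and Mahjoub [11] found further facets and separated a class of wheel inequalities. Recently, Coutinho [5] described the polytope as a projection of the stable set polytope of a conflict graph and studied a semidefinite relaxation.

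The facet and separation theorems in these works concern particular families. In this work, we classify all inequalities $a^Ty\le b$ with non-negative integer data by their *defect* $\sum_i a_i-b$. The only nontrivial facets of defect one come from negative cycles. For an arbitrary signed graph with $n$ vertices, we prove the following.

1. Every nontrivial facet is obtained by folding a connected $\alpha$-critical graph onto the signed graph. For each defect, the odd subdivisions of finitely many graphs suffice (Theorem 4.1 and Corollary 4.2).
2. The support graph of a nontrivial facet of defect $d$ has branchwidth at most $2d$. A family that extends [9, Theorem 4.7] attains this bound for every $d\ge1$ (Theorems 4.4 and 4.5, Corollary 4.6).
3. For fixed $k$, the class of all valid inequalities of defect at most $k$ can be separated exactly with $O(n^{3k}\log n)$ arithmetic operations. The polytope it defines has an extended formulation with $O(n^{3k})$ inequalities (Theorem 5.2).

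The second and third statements are our main results. We also observe that known techniques decide whether a given inequality of defect $d\ge1$ defines a facet in time $3^d$ times a polynomial.

Some general results are close to ours. Lipták and Lovász [15] proved a finite basis theorem for stable set facets of fixed defect. The lift-and-project bound of Lovász and Schrijver [17], applied to the conflict graph, gives a polynomial-size relaxation that implies all valid inequalities of a fixed defect. Relaxations of this kind are also known for set covering problems [3,10]. However, they need not equal the polytope defined by these inequalities, so they do not decide whether a point violates one of them. On the structural side, the treewidth reduction theorem of Marx, O'Sullivan and Razgon [19] bounds the width of the part of a graph covered by small minimal separators. Its bound is exponential, whereas ours is linear and sharp.

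We use the following notation. A *signed graph* $G=(V,E,s)$ has a sign $s(e)\in\{-1,+1\}$ on each edge, and $n=|V|$. There are no loops. Two edges with the same ends have opposite signs and form a *parallel pair*. A cycle is *negative* if it has an odd number of negative edges, and a parallel pair counts as a negative cycle. For $U\subseteq V$, we write $G[U]$ for the induced signed subgraph and $E[U]$ for its edge set. The set $U$ is *balanced* if $G[U]$ has no negative cycle. A *transversal* is the complement of a balanced set. *Switching* reverses the signs on a cut, and it preserves the balanced sets. We write $a(U)=\sum_{i\in U}a_i$, and $\alpha(H)$ is the stability number of a graph $H$.

Section 2 recalls the connection with signed graphs, and Section 3 introduces the formulation and the defect. The facets are studied in Section 4. Section 5 contains the algorithms, and Section 6 closes with some remarks.

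## 2. Network matrices and signed graphs

The signed graph of a matrix has one vertex for each row [12]. Two rows are joined by a negative edge if they have equal non-zero entries in some column. They are joined by a positive edge if they have opposite non-zero entries in some column.

A *labeling* of $G$ is a map $f:V\to\{-1,0,+1\}$ such that

$$s(e)f(i)f(j)\ge0\quad\text{for every edge } e \text{ with ends } i,j.$$

Put $Z(f)=f^{-1}(0)$. Suppose we delete the rows with label $0$ and reflect those with label $-1$. The result is a network matrix precisely when $f$ is a labeling. Harary's characterization of balance takes the following form.

**Theorem 2.1** ([13]). *The transversals of $G$ are exactly the sets $Z(f)$, where $f$ is a labeling of $G$.*

A labeling restricts to any induced subgraph. Conversely, a labeling of an induced subgraph extends to $G$ by zeros.

We shall need a signed version of the construction used by Reed, Smith and Vetta [20] for odd cycle transversals. Let $f_0$ be a labeling of a signed graph $H$ and let $S=Z(f_0)$. The *opened graph* $H'$ is obtained by replacing each $i\in S$ with two copies $i^+$ and $i^-$. Let $T$ be the set of these copies, and let $p:V(H')\to V(H)$ be the natural projection. Define $\sigma(i^\pm)=\pm1$ for $i\in S$ and $\sigma(i)=f_0(i)$ for $i\notin S$.

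Each edge $e$ of $H$ becomes one edge of $H'$. It joins preimages $u,v$ of its ends, chosen so that $s(e)=\sigma(u)\sigma(v)$. This equation holds automatically if neither end is in $S$, and otherwise it can be met by the choice of a copy. We identify the edge sets of $H$ and $H'$.

Call a map $g:V(H')\to\{-1,0,+1\}$ *admissible* if $g(u)g(v)\ge0$ on every edge of $H'$ and $g(i^+)=-g(i^-)$ for all $i\in S$.

**Lemma 2.2.** *The formula $g(u)=\sigma(u)f(p(u))$ defines a bijection between the labelings $f$ of $H$ and the admissible maps $g$.*

**Proof.** The formula is a bijection between all maps $f:V(H)\to\{-1,0,+1\}$ and the maps $g$ with $g(i^+)=-g(i^-)$ for $i\in S$. On an edge $e$ with ends $u,v$ in $H'$, it gives $g(u)g(v)=s(e)f(p(u))f(p(v))$. □

## 3. The integer programming formulation and the defect

The formulation used in [9] is

$$\max\{\,y(V)\ :\ y(C)\le|C|-1\ \text{for each negative cycle } C,\ \ y\in\{0,1\}^V\},\tag{1}$$

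where cycles are identified with their vertex sets. The *network matrix polytope* $P_{G,s}$ is the convex hull of its feasible solutions. It contains the origin and the unit vectors, so it is full-dimensional.

A facet is *trivial* if it is defined by $y_i\ge0$ or $y_i\le1$. Subsets of balanced sets are balanced. Hence every nontrivial facet can be written as $a^Ty\le b$ with $a\in\mathbb Z_+^V$ and $b\in\mathbb Z_+$, and we always write it in this way. The inequality is in *normal form* if the entries of $a$ have greatest common divisor one.

For $a\in\mathbb Z_+^V$, let $V^a=\{i:a_i>0\}$, and call $G^a=G[V^a]$ the *support graph*. Define

$$\tau(a)=\min\{a(X): X\text{ is a transversal of }G\}.$$

The minimum does not change if $G$ is replaced by $G^a$. An *optimal transversal* is a transversal of $G^a$ of weight $\tau(a)$.

Put $x=\mathbf 1-y$. An inequality $a^Ty\le b$ of defect $d=a(V)-b$ then reads $a^Tx\ge d$, so it is valid if and only if $\tau(a)\ge d$. We call $a$ *critical* if every vertex of $V^a$ lies in an optimal transversal.

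**Lemma 3.1.**

(a) *If $a^Ty\le b$ defines a nontrivial facet and has defect $d$, then $a$ is critical and $\tau(a)=d\ge1$.*

(b) *Let $a\in\mathbb Z_+^V$ and let $j$ be an integer with $1\le j\le\tau(a)$. There is a critical $a'\in\mathbb Z_+^V$ with $a'\le a$ and $\tau(a')=j$.*

**Proof.** (a) The face is non-empty, so $\tau(a)=d$. If some $i\in V^a$ were in no optimal transversal, the facet would lie in the hyperplane $y_i=1$ and would be trivial. Thus $a$ is critical, and $d\ge a_i\ge1$ for $i\in V^a$.

(b) Take a componentwise minimal $a'\in\mathbb Z_+^V$ with $a'\le a$ and $\tau(a')\ge j$. If a positive entry $a'_i$ is lowered by one, some transversal $X$ gets weight at most $j-1$. Since $a'(X)\ge j$, we must have $i\in X$ and $a'(X)=j$. □

The usual dimension argument gives the next criterion.

**Lemma 3.2.** *Let $a\in\mathbb Z_+^V$ and $\tau(a)=d\ge1$. The inequality $a^Ty\le a(V)-d$ defines a facet if and only if:*

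(i) *the incidence vectors of the optimal transversals span $\mathbb R^{V^a}$;*

(ii) *for each $i\notin V^a$, there is an optimal transversal $X$ such that $(V^a\setminus X)\cup\{i\}$ is balanced.*

**Proof.** Since $d>0$, the inequality defines a facet if and only if the incidence vectors $x$ of the transversals of $G$ of weight $d$ span $\mathbb R^V$. If they do, (i) follows by projection. Condition (ii) also follows, since otherwise they would all satisfy $dx_i-a^Tx=0$ for some $i\notin V^a$.

Conversely, let $i$ and $X$ be as in (ii). The set $X\cup(V\setminus V^a)$ is a transversal of weight $d$, and it remains one when $i$ is removed. Thus the span contains the unit vector of every $i\notin V^a$. By (i), it is $\mathbb R^V$. □

## 4. On the facets of the network matrix polytope

We begin with the relation to stable sets. A *folding* of an unsigned graph $H$ onto $G$ is a pair of maps $p:V(H)\to V$ and $\sigma:V(H)\to\{-1,+1\}$ such that each edge $uv$ of $H$ satisfies one of the following:

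- $p(u)=p(v)$ and $\sigma(u)=-\sigma(v)$;
- $G$ has an edge of sign $-\sigma(u)\sigma(v)$ between $p(u)$ and $p(v)$.

In the language of [5], this is a homomorphism from $H$ to the conflict graph. A graph is *$\alpha$-critical* if deleting any edge increases its stability number. The next proof combines the conflict graph with the standard device of replicating vertices.

**Theorem 4.1** (*Folded inequality*). *For every folding $(p,\sigma)$ of a graph $H$ onto $G$, the inequality*

$$\sum_{u\in V(H)}y_{p(u)}\le2\alpha(H)\tag{2}$$

*is valid for $P_{G,s}$. Conversely, let $a^Ty\le b$ define a nontrivial facet, be in normal form and have defect $d$. Then, for some $m\in\{1,2\}$, the inequality $ma^Ty\le mb$ is of the form (2), where $H$ is connected and $\alpha$-critical and $|V(H)|-2\alpha(H)=md$.*

**Proof.** Let $f$ be a labeling and let $y$ be the incidence vector of $V\setminus Z(f)$. By the definition of a folding, each of the two sets $\{u:\sigma(u)f(p(u))=\pm1\}$ is stable in $H$. Their sizes add up to the left-hand side of (2), which proves validity.

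For the converse, let $H_0$ have the vertices $(i,\varepsilon,t)$, where $i\in V$, $\varepsilon=\pm1$ and $1\le t\le a_i$. Put $p(i,\varepsilon,t)=i$ and $\sigma(i,\varepsilon,t)=\varepsilon$, and give $H_0$ all edges that a folding allows.

A stable set of $H_0$ uses at most one sign above each $i$. These signs, completed by zeros, form a labeling of $G$. In the other direction, a labeling $f$ gives the stable set of all vertices $(i,f(i),t)$ with $f(i)\ne0$. Hence $\alpha(H_0)=b$.

Delete edges of $H_0$ as long as the stability number stays equal to $b$. The components $H_1,\dots,H_r$ of the remaining graph are $\alpha$-critical. Their inequalities (2) are valid and add up to $2a^Ty\le2b$. Each therefore holds with equality on the facet, and so is a positive multiple $m_\ell$ of $a^Ty\le b$.

The $m_\ell$ are integers because of the normal form, and their sum is $2$. Take $H=H_1$ and $m=m_1$. Then $|V(H)|-2\alpha(H)=ma(V)-mb=md$. □

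Chvátal [4] proved that the rank inequality of a connected $\alpha$-critical graph defines a facet of its stable set polytope. Thus, while [9, Theorem 4.4] obtains some facets of $P_{G,s}$ from stable set facets, folding obtains all the nontrivial ones. Complete graphs $H$ give the clique, negative clique and partitionable clique inequalities of [9]. Odd antiholes give the inequality $y(K)\le4$ of [9, Theorem 4.12].

An *odd subdivision* replaces edges by paths of odd length. Lovász [16] proved that, for each $r\ge1$, the connected $\alpha$-critical graphs with $|V(H)|-2\alpha(H)=r$ are odd subdivisions of finitely many graphs. We apply this with $r=d$ and $r=2d$.

**Corollary 4.2** (*Finite basis*). *The trivial inequalities and the inequalities (2) for connected $\alpha$-critical graphs describe $P_{G,s}$ completely. For each $d\ge1$, there is a finite set of graphs, independent of $G$, whose folded odd subdivisions yield every nontrivial facet with normal form of defect $d$.*

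This description is redundant, and it does not restrict the edges of $G^a$ that the folding leaves unused. We now prove a result on the whole support graph.

A *piece* of a graph $H$ is a triple $(D,B,F)$. Here $D$ and $B$ are disjoint vertex sets, and $F$ is a set of edges with both ends in $D\cup B$ that contains every edge of $H$ with an end in $D$. The piece is *split along* $X$ into the pieces $(D_1,B_1,F_1)$ and $(D_2,B_2,F_2)$ if

$$D=D_1\sqcup X\sqcup D_2,\qquad F=F_1\sqcup F_2,\qquad B_1\cup B_2\subseteq B\cup X.$$

Empty sets are allowed. A *dissection* of $H$ is a finite rooted binary tree of pieces. Its root is $(V(H),\emptyset,E(H))$, each inner node is split into its two children, and $D=\emptyset$ at each leaf.

**Lemma 4.3** (*Dissection*). *Let $a$ be critical and let $\tau(a)=d$. Then $G^a$ has a dissection in which $a(B)\le2d$ for every piece and $a(X)\le d$ for every split.*

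**Proof.** Put $H=G^a$ and choose an optimal transversal $S$. Split the root along $S$ into $(V^a\setminus S,S,E(H))$ and $(\emptyset,\emptyset,\emptyset)$. Let $H'$ be the graph opened at $S$, and give each vertex $u$ of $H'$ the weight $a_{p(u)}$.

We continue with pieces $(D,N,F)$ of $H'$ that satisfy

$$D\cap T=\emptyset,\qquad a(N)\le2d.\tag{3}$$

Such a piece projects to the piece $(D,p(N),F)$ of $H$, and $a(p(N))\le2d$. Splits project to splits. We start from $(V^a\setminus S,T,E(H))$, which satisfies (3) because $a(T)=2d$. It suffices to split any piece satisfying (3) with $D\ne\emptyset$ into two pieces satisfying (3), along a non-empty set of weight at most $d$.

Choose $v\in D$. As $a$ is critical, $H$ has a labeling $f$ with $f(v)=0$ and $a(Z(f))=d$. Let $g$ be the admissible map given by Lemma 2.2. Partition $D$ into $D^+,D^0,D^-$ and $N$ into $N^+,N^0,N^-$ according to the values of $g$. Then $v\in D^0$ and $a(D^0)\le d$. We claim that

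$$a(D^0)\le a(N^-)\qquad\text{and}\qquad a(D^0)\le a(N^+).\tag{4}$$

Define $g'$ to be $+1$ on $D$, to be $0$ on $p^{-1}(p(N^-))$, and to agree with $g$ elsewhere. An edge with an end in $D$ has both ends in $D\cup N$, where $g'\ge0$. On every other edge, values have only been changed to zero. Also $g'(i^+)=-g'(i^-)$ for $i\in S$, because $D\cap T=\emptyset$ and the two copies are set to zero together. Hence $g'$ is admissible.

The labeling associated with $g'$ has the zero set $(Z(f)\setminus D^0)\cup p(N^-)$. Its weight is at least $\tau(a)$, so

$$d\le d-a(D^0)+a(N^-).$$

This is the first inequality in (4). The same argument applied to $-f$ gives the second.

Let $F^+$ consist of the edges of $F$ with $g\ge0$ at both ends, and let $F^-=F\setminus F^+$. Since $g$ is admissible, the edges of $F^-$ have $g\le0$ at both ends. Moreover, every edge with an end in $D^+$ belongs to $F^+$, and every edge with an end in $D^-$ belongs to $F^-$. Therefore $(D,N,F)$ is split along $D^0$ into the pieces

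$$(D^+,\ N^+\cup N^0\cup D^0,\ F^+)\qquad\text{and}\qquad(D^-,\ N^-\cup N^0\cup D^0,\ F^-).$$

By (4), both middle sets have weight at most $a(N)$. Thus both pieces satisfy (3). □

For an edge set $F$ of a graph, let $\partial F$ be the set of vertices incident both with an edge in $F$ and with an edge outside $F$. A graph has *branchwidth* at most $w$ if its edge set can be divided recursively into two parts, down to single edges, so that $|\partial F|\le w$ for every set $F$ that occurs. This is the rooted form of the definition in [21].

The *pitch* of a nontrivial facet of defect $d$ is the least $\pi$ such that any $\pi$ vertices of $V^a$ have total weight at least $d$ (see [3]). It is at most $d$ and is invariant under scaling.

**Theorem 4.4** (*Support of a facet*). *If $a^Ty\le b$ defines a nontrivial facet of $P_{G,s}$ and has defect $d$ and pitch $\pi$, then $G^a$ has branchwidth at most $2\pi\le2d$.*

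**Proof.** By Lemma 3.1(a), we may take the dissection of Lemma 4.3. Every piece satisfies $\partial F\subseteq B$. At a leaf, all ends of the edges of $F$ lie in $B$. We can therefore divide $F$ further in any way, and each resulting set $F'$ satisfies $\partial F'\subseteq B$.

After discarding empty sets, we have a recursive division of the edges of $G^a$ in which every boundary has weight at most $2d$. Any $2\pi+1$ vertices of $V^a$ have weight greater than $2d$, and the result follows. □

The next family shows that the bound cannot be lowered. For integers $q>k\ge1$, the *band* $W(q,k)$ has the vertices $0,\dots,q-1$. Two vertices $i<j$ are joined by a positive edge if $j-i\le k$, and by a negative edge if $q-(j-i)\le k$. A *window* is a set of $k$ cyclically consecutive vertices. The coprimality argument below is the familiar one for circulant rank inequalities [22]; for earlier rank facets of $P_{G,s}$, see [1].

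**Theorem 4.5** (*Band inequality*). *Suppose that, after switching, $G$ contains $W(q,k)$ as a subgraph with vertex set $U$. The inequality*

$$y(U)\le q-k\tag{5}$$

*is valid for $P_{G,s}$. It defines a facet if and only if:*

(i) *$q$ and $k$ are coprime;*

(ii) *$G[U]$ has no edges other than those of the band;*

(iii) *for each $i\notin U$, there is a window $X$ such that $(U\setminus X)\cup\{i\}$ is balanced.*

**Proof.** The window $\{0,\dots,k-1\}$ meets every negative edge of the band. Switching at vertex $0$ and renaming each $i$ as $i-1$ modulo $q$ maps the band to itself. Thus every window is a transversal of the band.

Now let $X\subseteq U$ contain no window, and let $i_1<\dots<i_t$ be the vertices of $U\setminus X$. Consecutive terms differ by at most $k$, and $q-(i_t-i_1)\le k$. In particular, $t\ge2$. These vertices carry a cycle with exactly one negative edge. Hence every transversal of $G[U]$ contains a window, and (5) is valid.

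There are $q$ windows. By Lemma 3.2, inequality (5) defines a facet if and only if all windows are transversals of $G[U]$, their incidence vectors are independent, and (iii) holds. These vectors form a circulant matrix with the eigenvalues $1+\omega+\dots+\omega^{k-1}$, where $\omega^q=1$. So they are independent exactly when (i) holds.

If (ii) holds, all windows are transversals of $G[U]$. Otherwise, there is an additional edge between some $i<j$.

- If it is positive, then $j-i>k$. With the path $j,j+1,\dots,q-1,0,\dots,i$, it forms a negative cycle that avoids the window starting at $i+1$.
- If it is negative, then $q-(j-i)>k$. With the path $i,i+1,\dots,j$, it forms a negative cycle that avoids the window starting at $j+1$.

In both cases, some window is not a transversal. □

The case $k=1$ is the negative cycle inequality of [9, Theorem 4.7]. The case $q=k+1$ is the clique inequality of [9, Corollary 4.5].

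**Corollary 4.6** (*Sharpness*). *For every $d\ge1$, there are infinitely many signed graphs with a nontrivial facet of defect $d$ whose support graph has branchwidth exactly $2d$.*

**Proof.** Let $G=W(q,d)$, where $q\ge6d$ is coprime to $d$. By Theorem 4.5, $y(V)\le q-d$ defines a facet. The graph is $2d$-regular and has $dq$ edges.

In a recursive division of $E$, follow the larger part until the first set $F$ with $|F|\le2|E|/3$. Both $F$ and $E\setminus F$ have at least $dq/3\ge2d^2$ edges. Suppose that $|\partial F|<2d$. At most one of the cyclic runs formed by $\partial F$ has $d$ or more vertices, so $G-\partial F$ is connected. It follows that all edges with an end outside $\partial F$ belong to the same one of $F$ and $E\setminus F$. The other set has at most $d|\partial F|<2d^2$ edges, a contradiction. The upper bound is Theorem 4.4. □

Clique inequalities may have a large defect, but their right-hand side is small. For completeness, we record an elementary description of all facets whose normal form has right-hand side two. It removes the assumption on parallel edges from [9, Theorems 4.8 and 4.10].

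**Proposition 4.7** (*Right-hand side two*). *Let $K\ne\emptyset$ and $Q$ be disjoint vertex sets. The inequality $y(K)+2y(Q)\le2$ is valid if and only if no three vertices of $K$ form a balanced set and each vertex of $Q$ is joined by a parallel pair to every other vertex of $K\cup Q$. In that case, it defines a facet if and only if:*

(i) *the graph $\Gamma$ on $K$ whose edges are the balanced pairs has no bipartite component;*

(ii) *each $i\notin K\cup Q$ forms a balanced set with one vertex of $Q$ or with two vertices of $K$.*

**Proof.** The validity conditions say exactly that no balanced set has weight at least three. The inequality defines a facet if and only if the incidence vectors of the balanced sets of weight two span $\mathbb R^V$. The traces of these sets on $K\cup Q$ are the single vertices of $Q$ and the edges of $\Gamma$. They span $\mathbb R^{K\cup Q}$ exactly when (i) holds. If (ii) fails for $i$, the face satisfies $y_i=0$. If it holds, the unit vector of $i$ is a difference of two vectors in the face. □

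In particular, the maximality condition in [9, Theorem 4.10] is not necessary. Take a triangle with the negative edge $12$ and the positive edges $13$ and $23$, and add a pendant negative edge $34$. The part $\{3\}$ is not a maximal negative clique, yet $y_1+y_2+y_3\le2$ defines a facet.

## 5. An exact separation algorithm

Fix an integer $k\ge1$. Let $P^k_{G,s}$ be the set of points of $[0,1]^V$ that satisfy every valid inequality with non-negative integer data and defect at most $k$. Then $P^1_{G,s}$ is the linear relaxation of (1), and $P^k_{G,s}=P_{G,s}$ when $k$ is large enough for the given graph. For $x\ge0$, define

$$\mu_j(x)=\min\{a^Tx:\ a\in\mathbb Z_+^V,\ \tau(a)\ge j\},$$

with $\min\emptyset=\infty$. A point $y\in[0,1]^V$ belongs to $P^k_{G,s}$ if and only if $\mu_j(\mathbf 1-y)\ge j$ for $j=1,\dots,k$.

We compute these numbers by dynamic programming. The strategy of bounding the width of an unknown optimal solution and then searching for it has been used in network design, for example in [7]. Here partial solutions are allowed to overlap, since an overlap only adds coefficients.

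### 5.1. States and rules

Let $L(B)$ be the set of labelings of $G[B]$. A *state* is a pair $\theta=(B,\varphi)$, where $B\subseteq V$, $|B|\le2k$ and $\varphi:L(B)\to\{0,\dots,k\}$. We write $(B,j)$ when $\varphi$ is the constant $j$. The set $L(\emptyset)$ has one element.

A *rule* consists of three states $\theta=(B,\varphi)$, $\theta_1=(B_1,\varphi_1)$ and $\theta_2=(B_2,\varphi_2)$, a set $J\supseteq B\cup B_1\cup B_2$ of at most $3k$ vertices, and a vector $w\in\{0,\dots,k\}^V$ that vanishes outside $J$. We require that

$$\varphi(h|_B)\le\varphi_1(h|_{B_1})+\varphi_2(h|_{B_2})+w(Z(h))\qquad\text{for all }h\in L(J).\tag{6}$$

For fixed $k$, each set $J$ has a bounded number of candidate rules, and (6) is checked in constant time. Hence there are $O(n^{2k})$ states and $O(n^{3k})$ rules.

Let $\mathcal A(\theta)\subseteq\mathbb Z_+^V$ be the smallest sets with the following two properties:

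- $0\in\mathcal A(B,0)$ for every state $(B,0)$;
- for every rule, $a^1\in\mathcal A(\theta_1)$ and $a^2\in\mathcal A(\theta_2)$ imply $a^1+a^2+w\in\mathcal A(\theta)$.

**Lemma 5.1.**

(a) *If $a\in\mathcal A(B,\varphi)$, then $a(Z(f))\ge\varphi(f|_B)$ for every labeling $f$ of $G$.*

(b) *If $a$ is critical and $\tau(a)=j\le k$, then $a\in\mathcal A(\emptyset,j)$.*

(c) *For $x\ge0$ and $1\le j\le k$, we have $\mu_j(x)=\min\{a^Tx:a\in\mathcal A(\emptyset,j)\}$.*

**Proof.** (a) The assertion holds for the zero vector and the states $(B,0)$. Each rule preserves it, by (6) with $h=f|_J$.

(b) Take the dissection of $G^a$ given by Lemma 4.3. Every piece $(D,B,F)$ has $|B|\le a(B)\le2k$. For $h\in L(B)$, put

$$\psi(h)=\min\{a(Z(f)\cap D):\ f\in L(D\cup B),\ f|_B=h\},\qquad\varphi(h)=\min\{k,\psi(h)\}.$$

The first minimum exists because $h$ extends by zeros. Let $a^D$ agree with $a$ on $D$ and vanish elsewhere. We prove that $a^D\in\mathcal A(B,\varphi)$ by induction from the leaves. At a leaf, $a^D=0$ and $\varphi=0$.

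Suppose that the piece is split along $X$ into $(D_t,B_t,F_t)$, with associated functions $\psi_t$ and $\varphi_t$, for $t=1,2$. Put $J=B\cup X$ and $w=a^X$. Since $a(X)\le k$, we have $|J|\le3k$, and no entry of $w$ exceeds $k$.

Given $h\in L(J)$, choose $f_t\in L(D_t\cup B_t)$ attaining $\psi_t(h|_{B_t})$. The sets $J,D_1,D_2$ partition $D\cup B$, so $h,f_1,f_2$ combine into a map $f$ on $D\cup B$. An edge of $G[D\cup B]$ either has both ends in $J$ or has an end in some $D_t$. In the second case, both its ends lie in $D_t\cup B_t$. Hence $f\in L(D\cup B)$, and

$$\psi(h|_B)\le\psi_1(h|_{B_1})+\psi_2(h|_{B_2})+w(Z(h)).$$

All terms are non-negative, so the inequality remains true when $\psi,\psi_1,\psi_2$ are truncated at $k$. This is (6). Consequently, $a^D=a^{D_1}+a^{D_2}+w\in\mathcal A(B,\varphi)$. At the root, $a^D=a$ and $(B,\varphi)=(\emptyset,j)$.

(c) By (a), every vector of $\mathcal A(\emptyset,j)$ has $\tau\ge j$. By (b) and Lemma 3.1(b), every non-negative integer vector with $\tau\ge j$ dominates a vector of $\mathcal A(\emptyset,j)$. □

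### 5.2. Cut generation

We use Knuth's generalization of Dijkstra's algorithm [14]. It finds a cheapest derivation for each symbol of a context-free grammar, provided that the cost of each production is non-decreasing in the costs of its arguments and at least as large as each of them. Symbols are settled in order of cost, each from symbols settled earlier. For $R$ productions of bounded length, the algorithm takes $O(R\log R)$ steps.

**Theorem 5.2** (*Exact separation*). *Let $k\ge1$ be fixed, and let $G$ be any signed graph with $n$ vertices.*

(a) *Given a rational $y\in[0,1]^V$, one can either assert that $y\in P^k_{G,s}$ or find a violated valid inequality with non-negative integer data and defect at most $k$. This takes $O(n^{3k}\log n)$ arithmetic operations on numbers of polynomial size.*

(b) *The polytope $P^k_{G,s}$ is the projection of a polyhedron with $O(n^{2k})$ variables and $O(n^{3k})$ inequalities.*

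**Proof.** (a) Put $x=\mathbf 1-y$ and $z(\theta)=\min\{a^Tx:a\in\mathcal A(\theta)\}$. Regard states as symbols and rules as productions. Each state $(B,0)$ also has a production of cost zero with no arguments. A rule has the cost function $(z_1,z_2)\mapsto z_1+z_2+w^Tx$, which meets Knuth's conditions because $x\ge0$. His algorithm therefore computes the values $z(\theta)$ within the stated bound. By Lemma 5.1(c), $y\notin P^k_{G,s}$ if and only if $z(\emptyset,j)<j$ for some $j\in\{1,\dots,k\}$.

We may stop when the next value to be settled is at least $k$. All numbers computed are then bounded by a function of $k$, and they share the common denominator of the entries of $x$. Thus they have polynomial size.

To recover an inequality, store the derived vector with each settled state, truncating its entries at $k$. Truncation does not increase the cost. It also preserves the inequality of Lemma 5.1(a), since $\varphi\le k$. The storage takes $O(n^{2k+1})$ further operations. If $z(\emptyset,j)<j$, the stored vector $a$ satisfies $\tau(a)\ge j$ and $a^Tx<j$. Hence $a^Ty\le a(V)-j$ is valid and violated.

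(b) Keep only the states with $\mathcal A(\theta)\ne\emptyset$ and the rules among them. Introduce a variable $z_\theta$ for each remaining state, and impose

$$\begin{aligned}
&0\le y_i\le1 &&\text{for } i\in V,\\
&z_{(B,0)}\le0 &&\text{for each state }(B,0),\\
&z_\theta\le z_{\theta_1}+z_{\theta_2}+w^T(\mathbf 1-y) &&\text{for each remaining rule},\\
&z_{(\emptyset,j)}\ge j &&\text{for each remaining state }(\emptyset,j).
\end{aligned}$$

If $y\in P^k_{G,s}$, the values $z(\theta)$ from part (a) satisfy this system. Conversely, let $(y,z)$ be a solution. Induction on the construction of the sets $\mathcal A(\theta)$ gives $z_\theta\le a^T(\mathbf 1-y)$ for all $a\in\mathcal A(\theta)$. Lemma 5.1(c) then yields $\mu_j(\mathbf 1-y)\ge j$ for $j=1,\dots,k$. □

The case $k=1$ is the separation of negative cycle inequalities in [9, Section 5.2]. The next result explains why $k$ is kept fixed.

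**Proposition 5.3.** *Deciding whether $y\notin P^k_{G,s}$ is NP-hard when $k$ is part of the input, and W[1]-hard with parameter $k$.*

**Proof.** Given a graph $H$ and $k\ge2$, obtain $G$ by replacing each edge with a parallel pair. Put $y_i=1/k$ for all $i$. A clique $K$ of size $k+1$ gives the violated inequality $y(K)\le1$, which has defect $k$.

Conversely, a violated valid inequality of defect at most $k$ has $b\ge1$ and $kb<a(V)\le b+k$. This forces $b=1$ and $a(V)=k+1$. By validity, $a$ is the incidence vector of a clique. We have thus reduced the clique problem to the problem in question. □

### 5.3. Recognition of facets

A given cut can be tested for being facet-defining. The test combines iterative compression [20] with the computation of an affine hull by optimization, as in [6].

**Proposition 5.4.** *Given an inequality with non-negative integer data and defect $d\ge1$, one can decide whether it defines a facet of $P_{G,s}$ in time $3^d$ times a polynomial in the input size.*

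**Proof.** Suppose first that we know a transversal $S$ of a signed graph $H$ with positive vertex weights. Open $H$ at $S$. There are $3^{|S|}$ ways to prescribe $g$ on $T$ with $g(i^+)=-g(i^-)$. For each of them, delete the copies of value zero. A set outside $T$ is the remaining zero set of an admissible extension exactly when it separates the copies of value $+1$ from those of value $-1$. By Lemma 2.2, a transversal of minimum weight is therefore found with $3^{|S|}$ minimum vertex cut computations.

Add the vertices of $V^a$ one at a time, maintaining a transversal of minimum weight, and reject if its weight exceeds $d$. At each step, the previous transversal and the new vertex form a transversal of size at most $d+1$, so the routine above applies. At the end, reject unless $\tau(a)=d$. We now have an optimal transversal $S$ with $|S|\le d$, and it remains to test the conditions of Lemma 3.2.

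For (ii), give $i$ the weight $d+1$ and apply the routine to $G[V^a\cup\{i\}]$ and $S\cup\{i\}$. The condition holds for $i$ if and only if the minimum weight is $d$.

For (i), maintain a list of optimal transversals with linearly independent incidence vectors. If they do not span $\mathbb R^{V^a}$, compute a non-zero integer vector $c$ of polynomial size that is orthogonal to them. Put $M=1+\sum_i|c_i|$. Applying the routine with the positive weights $Ma+c$ and $Ma-c$ minimizes and maximizes $c(X)$ over the optimal transversals. If both values are zero, (i) fails. Otherwise the list can be extended, and this happens at most $n$ times. □

## 6. Concluding remarks

Negative cycle inequalities form the first level of a hierarchy that ends in the network matrix polytope. We have shown that every fixed level can be separated exactly in polynomial time and has an extended formulation of polynomial size. Both facts rest on the dissection of Lemma 4.3, which also gives the sharp bound $2d$ on the branchwidth of the support of a nontrivial facet of defect $d$.

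The constants in Theorem 5.2 are doubly exponential in $k$, and we report no computational experiments. A natural next step is to find a short list of rules that suffices for $k=2$ and to test it in a branch-and-cut code. We also do not know whether the exponent $3k$ can be reduced to $2k+O(1)$.
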